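\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\dx}{\,\mathrm{d}}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the exchange between width and parameter growth\\ in approximating shallow neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

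\begin{abstract}
We study how much a single hidden layer network with logistic or Gaussian activation gains from large parameters when it approximates one given function. The main result is an exchange law. A network with $N$ neurons and parameters of size $B$ can be replaced by one with polynomially bounded parameters and essentially $N\log B$ neurons, with the same order of accuracy on any smaller domain. Hence parameters of size $\exp(N^\gamma)$ multiply the approximation exponent of a H\"older continuous function by at most $1+\gamma$. This factor is attained for every $0<\gamma\le1$, for the Gaussian in every dimension $d\ge2$ and for the logistic function if $d\ge1+1/\gamma$. In particular, we give a function of two variables for which all networks of optimal approximation order have exponentially growing parameters, and for which polynomial growth halves the exponent.
\end{abstract}

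\section{Introduction}

Networks with one hidden layer are universal approximators, and their efficiency is usually measured by the decay of the error in the width $N$. This measure ignores the size of the parameters. Weight decay, generalization bounds and storage in finite precision all depend on that size. For this reason one often admits only parameters that grow polynomially in $N$, see \cite{BGKP,EPGB}. One would like to know what this restriction costs.

Holler and Morina \cite{HM} examined parameter growth in several known constructions. They obtained polynomial growth for deep ReLU schemes. For the shallow scheme of Mhaskar \cite{Mh96}, with logistic or Gaussian activation, they found exponential growth. They stress that this concerns one construction only. A \emph{counterexample} would be a function for which \emph{every} network of the given width and error has exponentially growing parameters. In \cite[Appendix A]{HM} they leave its existence open and doubt that it can be shown.

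Behind this lies a general question. How much faster can a fixed function be approximated if the parameters may grow at a prescribed speed? The difficulty is cancellation. A network can be bounded while its terms are exponentially large, so its neurons cannot be estimated one at a time. Entropy arguments do not help either, since they concern classes of functions.

We answer the question for growth up to exponential. Let $\alpha_0(f)$ be the best exponent $\alpha$ such that $f$ is approximated on compact sets with error $\mathcal O(N^{-\alpha})$ by networks of width $N$ with polynomially growing parameters. Let $\alpha_\gamma(f)$ be the corresponding exponent for parameters of size $\exp(\mathcal O(N^\gamma))$.

\begin{theorem*}[Simplification of Theorems \ref{thm:exchange} and \ref{thm:sharp} and Corollary \ref{cor}]
Let the activation be logistic or Gaussian. For every H\"older continuous $f$ and every $\gamma>0$,
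\[
\alpha_0(f)\le\alpha_\gamma(f)\le(1+\gamma)\,\alpha_0(f).
\]
For $\gamma\le1$ the factor $1+\gamma$ is optimal. Moreover, there is a function of two variables whose best $L^2$-error at width $N$ has exact order $N^{-1}$, and such that every sequence of networks attaining this order has parameters of size at least $e^{cN}$, with some $c>0$, for all large $N$.
\end{theorem*}

Thus parameters of size $\exp(N^{o(1)})$ never improve an exponent. Exponentially large parameters can double it, and can do no more than that in any dimension. The last assertion is a counterexample in the sense of \cite{HM}, with the width and error considered there, but in two variables instead of one. For the Gaussian activation in one variable we show that large parameters never change the exponent.

\paragraph{Scope of the paper.} Section \ref{sec:lit} relates these results to earlier work. Section \ref{sec:main} contains the precise statements and the proofs of the two theorems. Appendices \ref{app:plane} and \ref{app:line} treat the remaining dimensions for the Gaussian activation.

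\section{Comparison to existing literature}\label{sec:lit}

Most results on parameter size concern the worst case over a smoothness class, see Table \ref{tab}. Mhaskar \cite{Mh96} proved the rate $N^{-r/d}$ on Sobolev balls of order $r$. In \cite{Mh97} he derived lower bounds on the parameters of networks achieving the optimal rate on such a class. Fu and Wang \cite{FW} showed that, for smooth sigmoids including the logistic function, polynomially bounded parameters suffice for the Sobolev rate in $L^2$. For these activations a counterexample must therefore be approximable faster than its smoothness guarantees. Li, Shen, Yang and Zhang \cite{LSYZ} determine the joint dependence on width and parameter size on H\"older balls, for networks of fixed depth with a specially designed activation. None of these results converts an arbitrary given network into one with small parameters.

\begin{table}[h]
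\centering\small
\begin{tabular}{llll}
\toprule
Result & Target & Approximation & Growth of parameters\\
\midrule
\cite{Mh96,HM} & Sobolev ball & $N^{-r/d}$ & exponential in one construction\\
\cite{FW} & Sobolev ball & $N^{-r/d}$ & polynomial suffices\\
Th.~\ref{thm:exchange} & any H\"older function & exponent $\alpha$ to $\alpha/(1+\gamma)$ & $\exp(N^\gamma)$ to polynomial\\
Th.~\ref{thm:sharp} & one function & exactly $N^{-\alpha}$ & $\exp(\Theta(N^\gamma))$ needed, suffices\\
\bottomrule
\end{tabular}
\caption{Parameter growth for shallow networks of width $N$ with smooth activation.}
\label{tab}
\end{table}

For individual functions, Attali \cite{At} bounds the error of coefficient-constrained analytic networks from below by that of polynomial approximation. Our lower bounds allow exponentially large outer weights and arbitrary inner weights. Oskolkov \cite{Os97,Os08} showed that coalescing directions can improve the approximation of harmonic functions by sums of ridge functions. There the profiles are arbitrary, so the number of neurons per direction plays no role. In Boolean complexity, the simulation of large weights by small ones is a classical theme \cite{GHR}.

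Several tools below are known. Orthogonal expansions on the ball have been applied to ridge approximation in \cite{Os97,Pe}. The representation in Section \ref{sec:exchange} is the ridgelet formula of \cite{Mu,Ca}, discretized similarly to \cite{FW}. Sums of squares of polynomials vanishing at given nodes appear in Prony's method \cite{KPRO}. Like the divided differences in \cite{Mh96}, our networks with large parameters exploit that a neuron is analytic in its weights. The main new ingredient is Proposition \ref{prop:key}, on which both theorems rest.

\section{Growth of parameters of approximating shallow networks}\label{sec:main}

Throughout, $\sigma(t)=(1+e^{-t})^{-1}$ or $\sigma(t)=e^{-t^2}$. The set $U\subset\R^d$ is bounded and open, and $2\le p\le\infty$ is fixed. We write $\lesssim$ and $\asymp$ for estimates up to constants that depend only on the fixed data. Estimates containing a decay order $s$ hold for every $s\in\N$, with constants depending on $s$.

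\begin{definition}
For $N\in\N$ and $B\ge2$, let $\Sigma(N,B)$ be the set of networks
\[
F(x)=\sum_{j=1}^Na_j\,\sigma(w_j\cdot x+b_j),\qquad |a_j|,\ \|w_j\|_\infty,\ |b_j|\le B .
\]
For $f:U\to\R$ and $0\le\gamma\le\infty$, let $\alpha_\gamma(f)$ be the supremum of all $\alpha\ge0$ with the following property. For every compact $\Omega\subset U$ there are $C\ge2$ and $F_N\in\Sigma(N,B_N)$ with $\|f-F_N\|_{L^p(\Omega)}\le CN^{-\alpha}$ for all $N$. Here $B_N=CN^C$ if $\gamma=0$, $B_N=\exp(CN^\gamma)$ if $0<\gamma<\infty$, and $B_N$ is arbitrary if $\gamma=\infty$.
\end{definition}

An output bias is a neuron with $w_j=0$. The first main result exchanges parameter size for width.

\begin{theorem}\label{thm:exchange}
Let $f:U\to\R$ be H\"older continuous with exponent $\beta\in(0,1]$, let $\Omega\subset U$ be compact and let $0<\eta\le1$. There is $C>0$ such that the following holds for all $N\in\N$, $B\ge2$ and $0<\epsilon<1$. If $F\in\Sigma(N,B)$ and $\|f-F\|_{L^p(U)}\le\epsilon$, then there is $G\in\Sigma(N',C\epsilon^{-1/\beta})$ with
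\[
N'\le C\epsilon^{-\eta}\,N\log(NB)\qquad\text{and}\qquad\|f-G\|_{L^p(\Omega)}\le C\epsilon .
\]
\end{theorem}

The second shows that the factor $\log(NB)$ is needed.

\begin{theorem}\label{thm:sharp}
Let $d\ge2$, $\frac1{d-1}\le\gamma\le1$, $\alpha>0$ and $U=(1,2)^d$. Let $\Omega$ be the closed ball of radius $1/4$ around the center of $U$. There are a H\"older continuous $f:U\to\R$ and $C,c>0$ with the following properties.
\begin{enumerate}
\item[(i)] For every $N$ there is $F\in\Sigma(N,\exp(CN^\gamma))$ with
\[
\|f-F\|_{L^2(U)}\le CN^{-\alpha},\qquad\|f-F\|_{L^\infty(U)}\le CN^{-\alpha}\sqrt{\log(2N)} .
\]
\item[(ii)] For all $N$ and $B$, every $F\in\Sigma(N,B)$ satisfies
\[
\|f-F\|_{L^2(\Omega)}\ge c\max\big\{N^{-\alpha},\ (N\log(NB))^{-\alpha/(1+\gamma)}\big\}.
\]
\end{enumerate}
In particular, if $F_N\in\Sigma(N,B_N)$ has $L^2$-error $\mathcal O(N^{-\alpha})$, then $\log B_N\gtrsim N^\gamma$.
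\end{theorem}

The counterexample is the case $d=2$, $\alpha=\gamma=1$. In Theorem \ref{thm:exchange} and Theorem \ref{thm:sharp}(ii), only the outer weights $a_j$ of $F$ need to be bounded by $B$.

\begin{corollary}\label{cor}
Every H\"older continuous $f$ satisfies $\alpha_0(f)\le\alpha_\gamma(f)\le(1+\gamma)\alpha_0(f)$ for $0<\gamma<\infty$. Let $0<\gamma\le1$, and assume that $d\ge1+1/\gamma$, or that $\sigma$ is the Gaussian and $d\ge2$. Then there is a H\"older continuous $f$ on $(1,2)^d$ with $0<\alpha_\gamma(f)=(1+\gamma)\alpha_0(f)<\infty$.
\end{corollary}

\begin{proof}
The first inequality is clear. Let $0<\alpha<\alpha_\gamma(f)$ and let $\Omega\subset U$ be compact. Apply Theorem \ref{thm:exchange} with $\epsilon\asymp N^{-\alpha}$ on a neighborhood of $\Omega$ with compact closure in $U$. This gives error $\mathcal O(N^{-\alpha})$ at width $\mathcal O(N^{1+\gamma+\eta\alpha})$ with polynomially bounded parameters. Now let $\eta\to0$. The cases of equality follow from Theorem \ref{thm:sharp} and Proposition \ref{prop:plane}.
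\end{proof}

The proofs of the theorems take three steps, one per subsection.
\begin{enumerate}
\item We show that, at each frequency, a bounded network in $\Sigma(N,B)$ is concentrated on about $N\log(NB)$ cells in the space of hyperplanes, whatever cancellation occurs.
\item We expand the network into ridgelets and keep the terms belonging to these cells. This gives Theorem \ref{thm:exchange}.
\item We construct functions that occupy about $N^{1+\gamma}$ cells and are approximated by $N$ neurons. This gives Theorem \ref{thm:sharp}.
\end{enumerate}

\subsection{Estimating a network against oscillating test functions}

Let $d\ge2$. Let $\Ba$ be the unit ball, $\Ba_0=\{|x|\le1/100\}$, and $\Sp$ the unit sphere with its normalized measure. We write $\langle u,v\rangle=\int_\Ba uv$ and $\|\cdot\|$ for the norm of $L^2(\Ba)$. The Radon transform of a function $\psi$ on $\Ba$, extended by zero, is $R\psi(\theta,t)=\int_{\theta\cdot x=t}\psi$.

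We use its singular value decomposition \cite[Section IV.3]{Na}. Let $Q_m$ be the orthonormal polynomials for the weight $W(t)=(1-t^2)^{(d-1)/2}$ on $[-1,1]$. Let $Y_{l,i}$ be orthonormal real spherical harmonics of degree $l$. The space $L^2(\Ba)$ has an orthonormal basis $Z_{m,l,i}$, where $0\le l\le m$ and $m-l$ is even, such that
\begin{equation}\label{eq:svd}
RZ_{m,l,i}(\theta,t)=\mu_mW(t)Q_m(t)Y_{l,i}(\theta),\qquad\mu_m\asymp(m+1)^{-(d-1)/2}.
\end{equation}
The elements with $m\le m_0$ span the polynomials of degree at most $m_0$. By \cite[Section 5.2]{DX}, $Z_{m,l,i}$ is an eigenfunction of
\[
\mathcal L_1=-\operatorname{div}\big((I-xx^T)\nabla\big)\qquad\text{and}\qquad\mathcal L_2=-\sum_{a<b}(x_a\partial_b-x_b\partial_a)^2
\]
with eigenvalues $m(m+d)$ and $l(l+d-2)$, respectively.

For $K\ge1$, let $\tail_K(\psi)$ be the $L^2$-norm of the Fourier transform $\hat\psi$ outside the annulus $\{K\le|\xi|\le4K\}$. Let $E_K(F)$ be the $L^2(\Ba)$-distance of $F$ from the polynomials of degree less than $K/4$.

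\begin{proposition}\label{prop:key}
Let $F\in\Sigma(N,B)$, let $D,M,T\in\N$ and let $K\ge16DM$. There is a function $\kappa:\Sp\times[-1,1]\to[0,1]$ with $\kappa(-\theta,-t)=\kappa(\theta,t)$, with Lipschitz constant $\mathcal O(D)$ on $\Sp\times[-\frac12,\frac12]$, and with
\begin{equation}\label{eq:mass}
\int_\Sp\int_{-1}^1\kappa\dx t\dx\theta\lesssim\frac{NT}{D^d},
\end{equation}
such that every smooth $\psi$ supported in $\Ba_0$ satisfies
\begin{equation}\label{eq:key}
\begin{split}
|\langle F,\psi\rangle|\lesssim{}&E_K(F)\,K^{(d-1)/2}\|\kappa^MR\psi\|_{L^2(\Sp\times[-1,1])}+NBe^{-T/100}\|\psi\|\\
&+\|F\|\big(K^{-s}\|\psi\|+K^d\tail_K(\psi)\big).
\end{split}
\end{equation}
If $T>2D$, the second term can be omitted. The constants depend only on $d$ and $s$.
\end{proposition}

The idea is to multiply $R\psi$ by a polynomial that vanishes to order $T$ at the central hyperplane of each neuron. The first lemma shows that this suppresses a neuron exponentially in $T$, however steep it is.

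\begin{lemma}\label{lem:neuron}
Let $g(t)=\sigma(at+b)$ with $a\ge0$. Let $t_0=\cos\varphi_0$, $\varphi_0\in[0,\pi]$, be the point of $[-1,1]$ closest to $-b/a$, or any point if $a=0$. Let $q$ be a real polynomial of degree at most $K/8$ with $|q|\le1$ on $[-1,1]$. Assume that $H(\varphi)=q(\cos\varphi)$ has a zero of order at least $T$ at $\varphi_0$. Then the $L^2(-1,1)$-distance of $gq$ from the polynomials of degree less than $K/2$ is $\mathcal O(e^{-T/100})$, with an absolute constant.
\end{lemma}

\begin{proof}
The case $a=0$ is trivial. On the double sector $|\im z|\le|\re z|$, both activations have no poles and are bounded by $2$. We first locate a region that $\zeta\mapsto a\cos\zeta+b$ maps into this sector.

For $u\in[0,\pi]$ put $\Delta=|u-\varphi_0|$ and $\varsigma=\sin\frac{u+\varphi_0}2$. Then $\varsigma\ge\frac12\sin u$ by concavity, and $\varsigma\ge\sin\frac\Delta2\ge\Delta/\pi$. For $\zeta=u+iv$ with $0\le v\le\Delta/10$ we obtain
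\[
|\re\cos\zeta-\cos u|+|\im\cos\zeta|\le v^2+2v\sin u\le\Big(\frac\pi{100}+\frac25\Big)\varsigma\Delta\le2\varsigma\sin\frac\Delta2=|\cos u-t_0| .
\]
Since $|\cos u-t_0|\le|\cos u+b/a|$, the point $a\cos\zeta+b$ lies in the sector. The case $u\in[-\pi,0]$ is symmetric.

By periodicity we may therefore move the path of integration in
\[
c_m=\int_{-\pi}^\pi g(\cos\zeta)H(\zeta)e^{im\zeta}\dx\zeta
\]
to the curve $\zeta=u+iv$ with $v=\big||u|-\varphi_0\big|/10$. Each point of this curve lies within $11v$ of one of the zeros $\pm\varphi_0$ of $H$. Taylor's formula and Bernstein's inequality give
\[
|H(\zeta)|\le e^{Kv/8}\min\Big\{1,\frac{(11Kv/8)^T}{T!}\Big\}\le e^{Kv/4-T/100}.
\]
For the last step, the minimum is at most $(11e/100)^T\le e^{-T}$ if $Kv/8\le T/100$, and otherwise $1\le e^{Kv/8-T/100}$. For $m\ge K/2$ it follows that
\[
|c_m|\lesssim e^{-T/100}\int_{-\pi}^\pi e^{-mv/2}\dx u\lesssim e^{-T/100}/m .
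\]
By Parseval's identity, the Chebyshev series of $gq$ truncated to $m<K/2$ has the required accuracy.
\end{proof}

A product of a Radon transform and a polynomial need not be a Radon transform, because of the condition $l\le m$ in \eqref{eq:svd}. The second lemma provides the necessary room. Let $\Pi_K$ be the orthogonal projection onto the span of the $Z_{m,l,i}$ with $K/2\le m\le5K$ and $l\le K/8$.

\begin{lemma}\label{lem:loc}
If $\psi$ is smooth and supported in $\Ba_0$, then $\|\psi-\Pi_K\psi\|\lesssim K^{-s}\|\psi\|+\tail_K(\psi)$.
\end{lemma}

\begin{proof}
We may assume $K\ge2d$. Fix a smooth $\tilde\chi$ that equals $1$ on $\Ba_0$ and is supported in $\{|x|\le1/50\}$. Write $\psi=\tilde\chi\psi$ and split the Fourier integral of $\psi$ at the boundary of the annulus. The outer part contributes $\mathcal O(\tail_K(\psi))$. The integral of $|\hat\psi|$ over the annulus is $\mathcal O(K^{d/2}\|\psi\|)$. It therefore suffices to show
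\begin{equation}\label{eq:coef}
|\langle\tilde\chi e^{i\xi\cdot x},Z\rangle|\lesssim(K+m)^{-s}
\end{equation}
for $K\le|\xi|\le4K$ and every $Z=Z_{m,l,i}$ with $\Pi_KZ=0$.

On $\{|x|\le1/50\}$, the principal symbol $|\xi|^2-(x\cdot\xi)^2$ of $\mathcal L_1$ lies in $[0.99K^2,16K^2]$. The principal symbol $|x|^2|\xi|^2-(x\cdot\xi)^2$ of $\mathcal L_2$ is at most $K^2/150$. Put $\mathcal L=\mathcal L_1$ if $m\notin[K/2,5K]$. Otherwise $l>K/8$, and we put $\mathcal L=\mathcal L_2$. In both cases the symbol $\ell$ and the eigenvalue $\lambda$ of $Z$ satisfy $|\ell-\lambda|\gtrsim(K+m)^2$.

For a smooth amplitude $a$ supported in $\{|x|\le1/50\}$,
\[
(\mathcal L-\lambda)(ae^{i\xi\cdot x})=\big((\ell-\lambda)a+\mathcal L'a\big)e^{i\xi\cdot x},
\]
where $\mathcal L'$ is a differential operator whose coefficients and their derivatives are $\mathcal O(K)$. The left side is orthogonal to $Z$. Applying this to $a/(\ell-\lambda)$ gives
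\[
\langle ae^{i\xi\cdot x},Z\rangle=-\Big\langle\mathcal L'\Big(\frac a{\ell-\lambda}\Big)e^{i\xi\cdot x},Z\Big\rangle .
\]
Each use of this identity gains a factor $\mathcal O((K+m)^{-1})$, which proves \eqref{eq:coef}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Write $F(x)=\sum_ja_jg_j(\omega_j\cdot x)$ with $\omega_j\in\Sp$ and $g_j(t)=\sigma(|w_j|t+b_j)$. Let $\varphi_j$ be the angle associated with $g_j$ in Lemma \ref{lem:neuron}.

\emph{Construction of $\kappa$.} Let $\mathcal P$ be the space of real functions on $\Sp\times(\R/2\pi\Z)$ that are polynomials of degree at most $D$ in $\theta$ and trigonometric polynomials of degree at most $D$ in $\varphi$. We use the inner product of the normalized measure. Then $\dim\mathcal P\asymp D^d$. By rotation invariance, the squares of the elements of any orthonormal basis of $\mathcal P$ sum to the constant $\dim\mathcal P$.

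Let $\mathcal I\subset\mathcal P$ consist of the functions that vanish to order $T$ in $\varphi$ at all the points $(\omega_j,\pm\varphi_j)$ and $(-\omega_j,\pi\pm\varphi_j)$. Its codimension is at most $4NT$. With an orthonormal basis $(u_i)$ of $\mathcal I$, put
\[
\kappa=1-\frac1{\dim\mathcal P}\sum_iu_i^2 .
\]
Then $0\le\kappa\le1$, and the mean of $\kappa$ is at most $4NT/\dim\mathcal P$. The space $\mathcal I$, and hence $\kappa$, is invariant under $(\theta,\varphi)\mapsto(\theta,-\varphi)$ and $(\theta,\varphi)\mapsto(-\theta,\pi+\varphi)$. Thus $\kappa$ is a polynomial in $\theta$ and $t=\cos\varphi$, of degree at most $2D$ in each, with $\kappa(-\theta,-t)=\kappa(\theta,t)$. The bound on the mean gives \eqref{eq:mass}, and Bernstein's inequality gives the Lipschitz bound.

\emph{Splitting of the test function.} Let $\psi_0=\Pi_K\psi$. The degrees of $\kappa^M$ are at most $2DM\le K/8$. By \eqref{eq:svd} and the three-term recurrence of the $Q_m$, the function $\kappa^MR\psi_0/W$ is a linear combination of products $Q_mY_{l,i}$ with
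\[
3K/8\le m\le6K,\qquad l\le K/4 .
\]
It is even under $(\theta,t)\mapsto(-\theta,-t)$, so only even $m-l$ occur. By \eqref{eq:svd} there is a polynomial $\psi_1$ with $R\psi_1=\kappa^MR\psi_0$. It is orthogonal to the polynomials of degree less than $K/4$, and so
\begin{equation}\label{eq:psi1}
|\langle F,\psi_1\rangle|\le E_K(F)\|\psi_1\|\lesssim E_K(F)K^{(d-1)/2}\|W^{-1/2}\kappa^MR\psi_0\|_{L^2}.
\end{equation}
With $q=1-\kappa^M$ we have $R(\psi_0-\psi_1)=qR\psi_0$. Therefore
\[
\langle F,\psi_0-\psi_1\rangle=\sum_ja_j\int_{-1}^1g_j(t)\,q(\omega_j,t)\,R\psi_0(\omega_j,t)\dx t .
\]
The polynomial $q$ is a multiple of $1-\kappa$, so $q(\omega_j,\cdot)$ satisfies the assumptions of Lemma \ref{lem:neuron}. The function $R\psi_0(\omega_j,\cdot)$ is orthogonal to the polynomials of degree less than $K/2$. By the Cauchy--Schwarz inequality its $L^2$-norm is $\mathcal O(\|\psi\|)$. Hence
\begin{equation}\label{eq:psi2}
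|\langle F,\psi_0-\psi_1\rangle|\lesssim NBe^{-T/100}\|\psi\| .
\end{equation}
If $T>2D$, then every $u_i(\omega_j,\cdot)$ vanishes identically, and the left side is zero.

Finally we replace $\psi_0$ by $\psi$, both in $\langle F,\psi_0\rangle$ and on the right of \eqref{eq:psi1}. The operator $W^{-1/2}R$ is bounded on $L^2$ by \eqref{eq:svd}, so this costs $\mathcal O(K^d\|F\|\|\psi-\psi_0\|)$. Since $W\asymp1$ on the support of $R\psi$, Lemma \ref{lem:loc}, \eqref{eq:psi1} and \eqref{eq:psi2} give \eqref{eq:key}.
\end{proof}

\subsection{Reducing the parameters: proof of Theorem \ref{thm:exchange}}\label{sec:exchange}

We may assume $d\ge2$. The case $d=1$ follows by adding a dummy variable and restricting $G$ to a suitable line. We may also assume that $\epsilon$ is small, since otherwise $G=0$ will do. Put $M=\lceil\epsilon^{-\eta/(3d+2)}\rceil$. A quantity is called \emph{negligible} if it is $\mathcal O(\epsilon^s)$ for every $s$, uniformly in $F$, $N$ and $B$.

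\paragraph{Localization.} Take a finite smooth partition of unity near $\Omega$, supported in balls whose hundredfold enlargements lie in $U$. It suffices to approximate $\chi f$ on $\Omega$ for each member $\chi$ and to add the resulting networks. After an affine change of variables, $\Ba\subset U$, $\supp\chi\subset\Ba_0$ and $\Omega\subset\{|x|\le r_0\}$ with a fixed $r_0$. Note that $\|F\|\lesssim1$.

Fix a smooth even function $a$ with $a(u)=1$ for $|u|\le5/2$ and $a(u)=0$ for $|u|\ge3$. Let $S_K$ be the Fourier multiplier with symbol $a(|\xi|/K)$. Choose powers of two $K_-\asymp\epsilon$ and $K_+\asymp\epsilon^{-1/\beta}$. The $S_K$ are uniformly bounded on $L^p$, and $\chi f$ is H\"older continuous, so
\[
\|\chi f-S_{K_+}(\chi F)\|_{L^p(\Omega)}\lesssim K_+^{-\beta}+\epsilon\lesssim\epsilon,\qquad\|S_{K_-}(\chi F)\|_\infty\lesssim K_-^d\lesssim\epsilon .
\]
It remains to approximate $h_K=(S_K-S_{K/2})(\chi F)$ for each of the $\mathcal O(\log\frac1\epsilon)$ powers of two $K\in(K_-,K_+]$. We do so uniformly on $\Omega$, with negligible error.

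\paragraph{Expansion into neurons.} In polar coordinates,
\begin{equation}\label{eq:polar}
h_K(x)=K^d\int_\Sp\int\chi(y)F(y)\,\Psi(K\theta\cdot(x-y))\dx y\dx\theta .
\end{equation}
Here $\hat\Psi(u)$ is a constant multiple of $|u|^{d-1}(a(u)-a(2u))$, and is supported in $5/4\le|u|\le3$. Away from the origin, $\hat\sigma(u)$ equals $-i\pi/\sinh(\pi u)$ or $\sqrt\pi e^{-u^2/4}$. Thus $\hat\rho=\hat\Psi/\hat\sigma$ defines a real Schwartz function $\rho$ with
\begin{equation}\label{eq:conv}
\Psi(t-t')=\int_\R\sigma(t-z)\rho(z-t')\dx z .
\end{equation}
Since $\hat\rho$ vanishes near the origin, $\rho$ has Schwartz antiderivatives of all orders.

Let $n=\lceil20K(r_0+1)\rceil+M$. Since $|\Psi^{(n)}|\lesssim3^n$, Taylor's formula shows that the function $\theta\mapsto\Psi(K\theta\cdot(x-y))$ in \eqref{eq:polar} is within $\mathcal O(2^{-n})$ of a polynomial of degree at most $n$. By \cite{BRV} there is a set $\Theta\subset\Sp$ of $\asymp n^{d-1}$ points, at mutual distances $\gtrsim1/n$, whose average integrates all such polynomials exactly. We replace the integral over $\Sp$ by this average.

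Next we replace the integral in \eqref{eq:conv} by its Riemann sum over $M^{-1}\Z$. All derivatives of the integrand are bounded in $L^1$, uniformly in $t$ and $t'$. By Poisson summation the error is $\mathcal O(M^{-s})$. Up to a negligible error we arrive at
\begin{equation}\label{eq:net}
h_K(x)=\frac{K^d}{M|\Theta|}\sum_{\theta\in\Theta}\sum_{z\in M^{-1}\Z}\langle F,\psi_{\theta,z}\rangle\,\sigma(K\theta\cdot x-z),\qquad\psi_{\theta,z}(y)=\chi(y)\rho(z-K\theta\cdot y).
\end{equation}
The terms with $|z|>K/100+M$ have a negligible sum, and we discard them. What remains is a network with $\mathcal O(M(K+M)^d)$ neurons and parameters $\mathcal O(K+M)=\mathcal O(\epsilon^{-1/\beta})$. If $K\le M^3$, we keep all of its $\mathcal O(M^{3d+1})$ neurons.

\paragraph{Removal of neurons.} Let $K>M^3$. Apply Proposition \ref{prop:key} with
\[
D=\lfloor K/M^2\rfloor,\qquad T=\lceil100(\log(NB)+M)\rceil .
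\]
Call a remaining pair $(\theta,z)$ \emph{active} if $\kappa(\theta,z/K)\ge1/4$. For an active pair, $\kappa\ge1/8$ on a neighborhood of $(\theta,z/K)$ of radius $\asymp1/K$. These neighborhoods have measure $\asymp K^{-d}$ and overlap at most $\mathcal O(M)$ times. By \eqref{eq:mass}, the number of active pairs is
\[
\mathcal O(MK^d\cdot NT/D^d)=\mathcal O\big(M^{2d+2}N\log(NB)\big).
\]

We claim that $\langle F,\psi_{\theta,z}\rangle$ is negligible for every other pair. The second term of \eqref{eq:key} is $\mathcal O(e^{-M})$. The third is negligible, since the support of $\hat\rho$ and the decay of $\hat\chi$ give $\tail_K(\psi_{\theta,z})\lesssim K^{-s}$. For the first term we show that $\kappa^MR\psi_{\theta,z}$ is negligible at every point $(\omega,t)$. By symmetry, assume $\omega\cdot\theta\ge0$.
\begin{itemize}
\item Let $|\omega-\theta|>M/K$. The projection of $\theta$ onto $\omega^\perp$ has length $\gtrsim M/K$. Integrating by parts in that direction gives $|R\psi_{\theta,z}(\omega,t)|\lesssim M^{-s}$.
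\item Let $|\omega-\theta|\le M/K$ and $|t-z/K|>2M/K$. Then $|z-K\theta\cdot y|\ge M$ for all $y\in\Ba$ with $\omega\cdot y=t$. The decay of $\rho$ gives the same bound.
\item In the remaining case, $\kappa(\omega,t)\le1/4+\mathcal O(DM/K)\le1/2$. Hence $\kappa^M(\omega,t)\le2^{-M}$.
\end{itemize}
This proves the claim. The number of terms is polynomial in $1/\epsilon$, so all inactive terms can be dropped with negligible error. Summing over $K$, we obtain a network of width $\mathcal O(M^{3d+2}N\log(NB))=\mathcal O(\epsilon^{-\eta}N\log(NB))$. \qed

\subsection{Functions that require large parameters: proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

\paragraph{The function.} Put $\nu=1$ for the logistic and $\nu=2$ for the Gaussian activation. For $v=(v_2,\dots,v_d)\in[1,1.1]^{d-1}$ define the ridge function
\[
\Phi_v(x)=\sqrt{v_2}\,(x_1+v_2x_2+\dots+v_dx_d)^\nu
\]
with direction $\theta_v=(1,v)/|(1,v)|$. Large constants $\Lambda$ and $\lambda\ge10\Lambda$ will be fixed below, in this order. For $k\in\{\lambda,\lambda^2,\dots\}$, let $V_k'=[1,1.1]\cap\frac\Lambda k\Z$. Choose $V_k''\subset(V_k')^{d-2}$ with $\asymp k^{1/\gamma-1}$ elements, which is possible since $1/\gamma\le d-1$. Then $V_k=V_k'\times V_k''$ has $J_k\asymp k^{1/\gamma}$ elements. For $d=2$ we simply have $V_k=V_k'$. With $r=\alpha/\gamma$, put
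\begin{equation}\label{eq:f}
f=\sum_kk^{-r}f_k,\qquad f_k=J_k^{-1/2}\sum_{v\in V_k}\pm\cos(k\Phi_v).
\end{equation}
Each $f_k$ has Lipschitz constant $\mathcal O(k^d)$ on $U$. Hoeffding's inequality, applied to random signs on a net of mesh $k^{-d}$, shows that the signs can be chosen with
\begin{equation}\label{eq:sup}
\|f_k\|_{L^\infty(U)}\lesssim\sqrt{\log k}.
\end{equation}
Interpolating between these two bounds shows that $f$ is H\"older continuous.

\begin{lemma}\label{lem:flat}
Let $\chi\ge0$ be smooth with compact support in $(0,\infty)^d$. With constants independent of $k$, $\Lambda$ and the signs,
\[
\|R(\chi f_k)\|_\infty\lesssim J_k^{-1/2},\qquad\int\chi f_k^2=\frac12\int\chi+\mathcal O(\Lambda^{-d}+k^{-1}).
\]
\end{lemma}

\begin{proof}
Let $\delta$ be the length of the projection of $\theta_v$ onto $\omega^\perp$. In the direction of that projection, the phase $k\Phi_v$ has first derivative $\asymp k\delta$ on $\supp\chi$. Its second derivative is $\mathcal O(k\delta^2)$, and the higher ones vanish. Integration by parts gives
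\begin{equation}\label{eq:ridge}
|R(\chi\cos(k\Phi_v))(\omega,t)|\lesssim(1+k\delta)^{-d}.
\end{equation}
The directions $\pm\theta_v$ are $\gtrsim\Lambda/k$ apart on a sphere of dimension $d-1$. Summing \eqref{eq:ridge} over $v$ thus proves the first claim.

Since $\cos(k\Phi_{v'})$ is a bounded ridge function, \eqref{eq:ridge} with $\omega=\theta_{v'}$ bounds the integral of $\chi\cos(k\Phi_v)\cos(k\Phi_{v'})$ by $\mathcal O((k|v-v'|)^{-d})$. The sum over $v'\ne v$ is $\mathcal O(\Lambda^{-d})$. Each diagonal term equals $\frac12\int\chi+\mathcal O(1/k)$.
\end{proof}

Taking $\chi\ge1$ on $U$ shows that $\|f_k\|_{L^2(U)}\lesssim1$. The next lemma shows that all the waves with the same $v_3,\dots,v_d$ can share their neurons.

\begin{lemma}\label{lem:extra}
For every integer $n\ge k$ there is a network of width $\mathcal O(nk^{1/\gamma-1})$, with parameters $e^{\mathcal O(n)}$, that approximates $f_k$ uniformly on $U$ with error $e^{-n}$.
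\end{lemma}

\begin{proof}
Fix $(v_3,\dots,v_d)\in V_k''$ and consider the entire function
\[
H_x(\tau)=\exp\big(-k\tau\,(x_1-\tau^2x_2+v_3x_3+\dots+v_dx_d)^\nu\big).
\]
Then $\cos(k\Phi_v(x))=\re H_x(i\sqrt{v_2})$. Let $\tau_j=1+j/L$ for $0\le j\le L$, and let $c_j$ be the Lagrange polynomials of these nodes. For $|\tau|\le2$,
\[
\sum_j|c_j(\tau)|\le\sum_j\frac{(4L)^L}{j!\,(L-j)!}\le(8e)^L .
\]
For $x\in U$ and $|\tau|\le100$ we have $|H_x(\tau)|\le e^{C_0k}$. Hence the Taylor polynomial of degree $L$ approximates $H_x$ on $|\tau|\le2$ with error $e^{C_0k}50^{-L}$. As interpolation reproduces this polynomial,
\[
\Big|\cos(k\Phi_v(x))-\sum_j\re c_j(i\sqrt{v_2})\,H_x(\tau_j)\Big|\le2e^{C_0k}2^{-L}.
\]
Take $L$ to be a large multiple of $n$ and sum over $v$. The functions $x\mapsto H_x(\tau_j)$ do not depend on $v_2$. Thus $f_k$ is within $e^{-n}/2$ of a combination of $(L+1)|V_k''|$ such functions, with coefficients $e^{\mathcal O(n)}$.

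For $\nu=2$, each of them is a Gaussian neuron with inner weights $\mathcal O(\sqrt k)$. For $\nu=1$, each has the form $e^{z(x)}$, where $z$ is linear with coefficients $\mathcal O(k)$. We then use $|e^z-e^b\sigma(z-b)|\le e^{2z-b}$, with $b$ a large multiple of $n$.
\end{proof}

\paragraph{Upper bound.} Apply Lemma \ref{lem:extra} to each $k\le N^\gamma$, with $n=\lceil k+\alpha\log N\rceil$. The total width is
\[
\mathcal O\Big(\sum_{k\le N^\gamma}(k+\log N)k^{1/\gamma-1}\Big)=\mathcal O(N).
\]
The parameters are $\exp(\mathcal O(N^\gamma))$, and the error on these terms of \eqref{eq:f} is $\mathcal O(N^{-\alpha})$. The terms with $k>N^\gamma$ sum to $\mathcal O(N^{-\alpha})$ in $L^2(U)$. By \eqref{eq:sup} they sum to $\mathcal O(N^{-\alpha}\sqrt{\log(2N)})$ in $L^\infty(U)$. Rescaling $N$ by a constant proves (i).

\paragraph{Lower bound.} Identify $\Omega$ with $\Ba$ by a translation and a dilation. Fix a smooth nonzero $\chi\ge0$ supported in $\Ba_0$, and put $\psi=\chi f_k$. By Lemma \ref{lem:flat} we can fix $\Lambda$ such that, for large $k$,
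\[
\langle f_k,\psi\rangle\gtrsim1,\qquad\|\psi\|\lesssim1,\qquad\|R\psi\|_\infty\lesssim J_k^{-1/2}.
\]
For $x\in\Ba_0$ and $v\in[1,1.1]^{d-1}$, the lengths $|\nabla\Phi_v(x)|$ vary by a factor less than $4/3$. So there is a constant multiple $K$ of $k$ with $k|\nabla\Phi_v|\in[\frac32K,2K]$ on $\Ba_0$. Repeated integration by parts gives
\[
\tail_K(\psi)\lesssim k^{-s},\qquad|\langle f_{k'},\psi\rangle|\lesssim\max(k,k')^{-s}\quad\text{for }k'\ne k .
\]
In particular, $\langle f,\psi\rangle\gtrsim k^{-r}$ for large $k$.

Moreover, $E_K(f)\lesssim k^{-r}$ if $\lambda$ is large enough. Indeed, the terms of \eqref{eq:f} with $k'\ge k$ have total norm $\mathcal O(k^{-r})$. The terms with $k'\le k/\lambda$ have an entire sum, which is $\mathcal O(k^de^{C_1k/\lambda})$ on the complex ball of radius $2$, with $C_1$ independent of $\lambda$. Its Taylor polynomial of degree less than $K/4$ has error $\mathcal O(k^de^{C_1k/\lambda}2^{-K/4})$ on $\Ba$. We fix $\lambda$ such that this decays exponentially in $k$.

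Now let $F\in\Sigma(N,B)$ satisfy $\|f-F\|\le c_0k^{-r}$, with a small fixed $c_0>0$. Then $\langle F,\psi\rangle\gtrsim k^{-r}$, $E_K(F)\lesssim k^{-r}$ and $\|F\|\lesssim1$. Apply Proposition \ref{prop:key} with
\[
M=1,\qquad D=\lfloor K/16\rfloor,\qquad T=\min\big\{2D+1,\ \lceil100\log(NBk^{r+1})\rceil\big\}.
\]
Since $\kappa^2\le\kappa$, the bound \eqref{eq:mass} yields
\begin{equation}\label{eq:first}
K^{(d-1)/2}\|\kappa R\psi\|_{L^2}\lesssim\|R\psi\|_\infty\,(NT/K)^{1/2}.
\end{equation}
Thus \eqref{eq:key} becomes $k^{-r}\lesssim k^{-r}(NT/(kJ_k))^{1/2}+k^{-r-1}$. For all $k$ beyond a fixed constant we conclude that
\begin{equation}\label{eq:count}
N\min\{k,\log(NBk)\}\gtrsim kJ_k\asymp k^{1+1/\gamma}.
\end{equation}

Given $N$ and $B$, let $k$ be the smallest element of $\{\lambda,\lambda^2,\dots\}$ with
\[
k\ge C_2\min\big\{N^\gamma,\ (N\log(NB))^{\gamma/(1+\gamma)}\big\}.
\]
If $C_2$ is large, this $k$ violates \eqref{eq:count}. For $k\ge C_2N^\gamma$ this follows from the first entry of the minimum in \eqref{eq:count}. Otherwise it follows from the second, since then $\log(NBk)\le2\log(NB)+\log C_2$. Hence $\|f-F\|>c_0k^{-r}$ for all $F\in\Sigma(N,B)$, which is (ii). \qed

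\begin{remark}
The choice of signs in \eqref{eq:f} is used only for the H\"older continuity and the $L^\infty$-bound. The $L^2$-statements of Theorem \ref{thm:sharp} also hold when all signs are positive, which gives an example without any random choice.
\end{remark}

\section{Conclusions}

For shallow logistic and Gaussian networks, a neuron with parameters of size $B$ is worth at most about $\log B$ neurons with polynomially bounded parameters. This holds for every H\"older continuous target in every dimension, and it is attained for $\log B\asymp N^\gamma$ with any $0<\gamma\le1$. The assumption of polynomial growth is therefore a real restriction, and for some functions exponential growth is unavoidable at the optimal order.

Three questions are left open. We do not know whether super-exponential parameters can more than double an exponent when $d\ge2$. For the logistic function we have not determined the optimal factor when $d<1+1/\gamma$. Finally, Theorem \ref{thm:exchange} gives up an arbitrarily thin boundary layer, and we make no claim about approximation up to the boundary.

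\appendix

\section{Case study of Gaussian networks in the plane}\label{app:plane}

In Section \ref{sec:sharp}, additional dimensions provide room for many copies of one block of neurons. For the Gaussian, the block can be confined to a thin strip, and the copies can be placed side by side.

\begin{proposition}\label{prop:plane}
Let $\sigma$ be the Gaussian, $d\ge2$, $0<\gamma<1$ and $\alpha>0$. There is a H\"older continuous $f$ on $(1,2)^d$ with $\alpha_\gamma(f)\ge\alpha$ and $\alpha_0(f)\le\alpha/(1+\gamma)$.
\end{proposition}

\begin{proof}
It suffices to treat $d=2$. For larger $d$, add dummy variables and restrict networks to planes. We keep $U$, $\Omega$, $\chi$ and $r=\alpha/\gamma$ from Section \ref{sec:sharp}.

\emph{The function.} Let $P=\lceil k^{1/\gamma-1}\rceil$. For $v\in[1,1.1]\cap k^{-1}\Z$ and integers $0\le m\le2P+2$, put $y_{v,m}=Px_1+vx_2-m$. Fix a smooth nonzero $\zeta\ge0$ supported in $[1,1.1]$. With independent random signs $\varepsilon_{v,m}$, let
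\[
f_k=k^{-1/2}\sum_{v,m}\varepsilon_{v,m}\,e^{-y_{v,m}^2}\cos(k\sqrt v\,y_{v,m}^2),\qquad
\psi=k^{-1/2}\chi\sum_{v,m}\varepsilon_{v,m}\,\zeta(y_{v,m})\cos(k\sqrt v\,y_{v,m}^2).
\]
Only diagonal terms contribute to the expectation of $\langle f_k,\psi\rangle$. For fixed $v$, the sum over $m$ of $\zeta(y_{v,m})e^{-y_{v,m}^2}\cos^2(k\sqrt v\,y_{v,m}^2)$ is $1/P$-periodic in $x_1$ on $U$, with mean $\gtrsim1$. So the expectation is $\gtrsim1$ for large $k$.

As in \eqref{eq:sup}, both $f_k$ and $\psi$ are $\mathcal O(\sqrt{\log k})$ on $U$, outside an event of probability $k^{-2}$. We always have $|\langle f_k,\psi\rangle|\lesssim k$. Hence some choice of signs gives both uniform bounds and $\langle f_k,\psi\rangle\gtrsim1$. Put $f=\sum_kk^{-r}f_k$, where $k$ runs through a sequence of large integers with $k_{j+1}\ge e^{k_j}$. As before, $f$ is H\"older continuous.

\emph{Upper bound.} For $X\in\R$ and $x_2\in[1,2]$ let
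\[
H(\tau)=\exp\big(-(1+k\tau)(X-\tau^2x_2)^2\big).
\]
With $X=Px_1-m$, the real part of $H(i\sqrt v)$ is the wave with index $(v,m)$ in $f_k$. For real $\tau>-1/k$, the function $H(\tau)$ is a neuron.

Consider the rectangle $\mathcal Q=\{0<\re\tau+\frac1{2k}<3,\ |\im\tau|<3\}$. On it, $A=1+k\tau$ satisfies $|A|\lesssim k$ and $k|\re\tau|\le\re A$. Maximizing over real $X$ gives
\[
\log|H(\tau)|\le\frac{|A|^2\,(x_2\im\tau^2)^2}{\re A}\le C_0\re A .
\]
So $e^{-C_0k\tau}H(\tau)$ is bounded on $\mathcal Q$, uniformly in $X$, $x_2$ and $k$.

Map $\mathcal Q$ conformally onto the unit disc, preserving the real axis, and denote the transplanted function by $h$. The rectangles are translates of a fixed one. By Schwarz reflection, the image $z$ of $i\sqrt v$ therefore satisfies $1-|z|\gtrsim1/k$. Let $b$ be the Blaschke product with $L+1$ equidistant zeros $z_j$ running from $-\frac12$ to $\frac12$. Then $|b(z)|\le e^{-cL/k}$. The residue theorem, applied to $u\mapsto h(u)/(b(u)(u-z))$, yields
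\[
\Big|h(z)-\sum_j\frac{b(z)}{b'(z_j)(z-z_j)}\,h(z_j)\Big|\le\frac{|b(z)|}{1-|z|}\,\|h\|_\infty\lesssim ke^{-cL/k}.
\]
The coefficients are $e^{\mathcal O(L)}$, because $|b(z)/(z-z_j)|\le2$ and $|b'(z_j)|\ge(4/(5L))^Lj!\,(L-j)!$. The nodes are real and independent of $v$.

For $k\le N$, take $L$ to be a large multiple of $k\log N$. Then $f_k$ is approximated uniformly, with error $N^{-\alpha}$, by $\mathcal O(Pk\log N)$ neurons with parameters $\exp(\mathcal O(k\log N))$. We do this for all $k\le N^\gamma/\log N$ and discard the other terms. The width is $\mathcal O(N)$, the parameters are $\exp(\mathcal O(N^\gamma))$, and the error is $N^{-\alpha}(\log N)^{\mathcal O(1)}$. Thus $\alpha_\gamma(f)\ge\alpha$.

\emph{Lower bound.} Identify $\Omega$ with $\Ba$ as before. There is $K\asymp kP$ such that the gradients of the phases in $\psi$ have length in $[\frac32K,2K]$ on the supports of their amplitudes. Each derivative of an amplitude costs a factor $\mathcal O(P)$. Each integration by parts therefore gains $1/k$, and $\tail_K(\psi)\lesssim k^{-s}$.

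For fixed $v$, the sum over $m$ in $\psi$ is a ridge function with direction $(P,v)$. As in \eqref{eq:ridge}, the Radon transform of its product with $\chi$ is $\mathcal O((1+K\delta)^{-2}+k^{-2})$. The $\mathcal O(k)$ directions are $\gtrsim1/K$ apart, so $\|R\psi\|_\infty\lesssim k^{-1/2}$.

The terms of $f$ after the index $k$ are uniformly $\mathcal O(k^{-s})$. Let $f_{<k}$ be the sum of the earlier terms. Each of its derivatives is bounded by a power of $\log k$. Jackson's theorem gives $E_K(f_{<k})\lesssim k^{-s}$, and Lemma \ref{lem:loc} then gives $|\langle f_{<k},\psi\rangle|\lesssim k^{-s}$. Therefore $\langle f,\psi\rangle\gtrsim k^{-r}$ and $E_K(f)\lesssim k^{-r}\sqrt{\log k}$.

Let $N=\lfloor k^{1+1/\gamma}/\log^3k\rfloor$ and let $B$ be polynomial in $N$. Suppose that $F\in\Sigma(N,B)$ satisfies $\|f-F\|\le k^{-r}/\log k$. Apply \eqref{eq:key} and \eqref{eq:first} with $M=1$, $D=\lfloor K/16\rfloor$ and $T$ a large multiple of $\log k$. This gives
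\[
1\lesssim\frac{NT\log k}{kK}\asymp\frac1{\log k},
\]
which is false for large $k$. Hence $\alpha_0(f)\le r/(1+1/\gamma)=\alpha/(1+\gamma)$.
\end{proof}

\section{Case study of Gaussian networks on the line}\label{app:line}

\begin{proposition}
Let $\sigma$ be the Gaussian and $d=1$. Then Theorem \ref{thm:exchange} holds with $N'\le C\epsilon^{-\eta}N$, regardless of $B$. In particular, $\alpha_\infty(f)=\alpha_0(f)$ for every H\"older continuous $f$.
\end{proposition}

\begin{proof}
The expansion \eqref{eq:net} holds with $\Theta=\Sp=\{\pm1\}$. Only the removal of neurons for $K>M^3$ changes. Fix a large $s$.

A nonzero linear combination of $n$ Gaussians with distinct variances has at most $2(n-1)$ real zeros \cite{KMV}. For any constant $c$, difference quotients show that $F^{(s)}-c$ is a locally uniform limit of such combinations with $n\le N(s+1)+1$. So it has $\mathcal O(N)$ sign changes.

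Choose $c\asymp(K/M)^{s+1/2}$ such that $\pm c$ are regular values of $F^{(s)}$. Then $\{|F^{(s)}|>c\}\cap[-1,1]$ consists of $\mathcal O(N)$ intervals $I$. A finite difference of order $s$ with step $|I|/(2s)$ shows that $c|I|^{s+1/2}\lesssim\|F\|\lesssim1$. Hence $|I|\lesssim M/K$.

Keep the $\mathcal O(NM^2)$ pairs $(\theta,z)$ for which $\theta z/K$ lies within $M/K$ of these intervals. For any other pair, $|F^{(s)}|\le c$ on the interval of radius $M/K$ around $\theta z/K$. Interpolation with $\|F\|\lesssim1$ gives $|F^{(i)}|\lesssim(K/M)^{i+1/2}$ there, for $0\le i\le s$. Insert a smooth cutoff for this interval into $\langle F,\psi_{\theta,z}\rangle$ and integrate by parts $s$ times. Together with the decay of $\rho$, this gives $|\langle F,\psi_{\theta,z}\rangle|\lesssim K^{1/2}M^{-s}$. If $s$ is large in terms of $\eta$ and $\beta$, all these terms can be dropped with total error $\mathcal O(\epsilon)$.
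\end{proof}

\end{document}
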